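\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Limits of Learning Convex Relaxations: Black-Box Optimization Is Hard Even When the Convex Envelope Has Few Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-convex function has the same minimum value as its convex envelope. This suggests a general route to global optimization: model the envelope with $p$ basis functions and learn the coefficients from function evaluations. The hope is that a correct model gives a method that is polynomial in $p$, the dimension $n$ and the inverse accuracy. We prove that no such method exists. There is a space of dimension at most $p$ that contains \emph{exactly} the envelopes of a family of $1$-Lipschitz functions on $[-1,1]^n$, and yet every adaptive randomized algorithm needs $p^{\Omega(\sqrt n/\log^2 n)}$ evaluations to reach accuracy $1/p$. For continuous functions on general convex domains, we determine the worst-case cost of constant accuracy in high dimension: it is $2^{\Theta(p)}$. The lower bound holds already for nonnegative combinations of $p=78n$ convex basis functions. The upper bound holds in every dimension.
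\end{abstract}

\section{Introduction}

Convex relaxation is one of the few principled ways to solve a non-convex problem. The best relaxation of a function $f$ is its convex envelope $f_c$, which has the same minimum value as $f$ \citep{kleibohm}. Envelopes are usually derived by hand, and this is not an option when $f$ is a black box.

\citet{azar} proposed to learn the envelope instead. Their method, Convex Relaxation Regression (CoRR), assumes that $f_c$ is a linear combination of $p$ known basis functions and fits the coefficients to evaluations of $f$. They bound its error by a power of $1/T$ after $T$ evaluations, and they argue that the dependence on the dimension is polynomial. The bound, however, involves the constants and exponents of two assumed error bounds, whose size is not estimated. This leaves the basic question open. \emph{If the convex envelope has few parameters, can the function be minimized with few evaluations?}

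There is a good reason to expect a positive answer. The standard hard instances hide a narrow well in a constant function, but their envelopes are cones with different apexes, and these do not fit in a small linear space. Moreover, $f=f_c$ at every extreme point of the domain, and the envelope on a face depends only on the values of $f$ on that face. So the boundary gives away exact linear equations for the coefficients. For example, if $f_c(x)=\sum_i|x_i-b_i|$ on a cube with $b_i=\pm\frac12$, then $2n$ evaluations on edges reveal $b$.

Here we show that the answer is nevertheless negative. Our main result (Thm.~\ref{thm:lip}) rules out every bound of the form $C(n)\,\mathrm{poly}(p,1/\eps)$ for accuracy $\eps$. It holds on the cube, for $1$-Lipschitz functions, with an exact model and noiseless evaluations. We then consider continuous functions on arbitrary convex domains. There we prove a lower bound of $2^{\Omega(p)}$ (Thm.~\ref{thm:exp}), and we show that it is sharp up to the constant in the exponent (Sec.~\ref{sec:alg} and Thm.~\ref{thm:upper}).

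Both lower bounds come from one geometric phenomenon. A small linear space can contain many convex functions that agree on the whole boundary of the domain, while each interior point is an extreme point of the epigraph for very few of them.

\section{Problem Setup}

\subsection{Preliminaries}

We write $[m]=\{1,\dots,m\}$, $z_+=\max(z,0)$, and $\|\cdot\|$ for the Euclidean norm. A convex body is a compact convex set with nonempty interior. A ridge function is a function of one affine form.

Let $\X\subset\R^n$ be compact and convex, and let $f:\X\to\R$ be continuous with minimum $f^*$. The convex envelope $f_c$ is the largest convex function below $f$. It is the supremum of the affine functions below $f$, and
\begin{equation}\label{eq:env}
f_c(x)=\min\Big\{\sum_{i=0}^n\alpha_if(x_i):\ x_i\in\X,\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ \sum_i\alpha_ix_i=x\Big\}
\end{equation}
\citep[Secs.~12 and 17]{rock}. In particular $\min f_c=f^*$.

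\subsection{Black-box Setting}

An algorithm is given $\X$, an accuracy $\eps$, and a linear space $V$ of continuous functions on $\X$ with $\dim V\le p$. It chooses $T$ points of $\X$, adaptively and possibly at random, and observes the exact value of $f$ at each. It then returns a point $\widehat x\in\X$, which is \emph{$\eps$-optimal} if $f(\widehat x)\le f^*+\eps$. Only evaluations are counted.

\subsection{Earlier Work on Black-box Optimization}

{\bf Convex and nearly convex functions.} A general Lipschitz function requires exponentially many evaluations in $n$ \citep{ny}. For a convex function, $O(n^2\log n\log(1/\eps))$ suffice \citep{protasov}, and the factor $n^2$ is nearly optimal for deterministic methods \citep{kerger}. Adaptivity is essential here \citep{bs}. Polynomial methods tolerate a small uniform perturbation of a convex function \citep{belloni}, but not a larger one \citep{sv,rl}. These lower bounds do not confine the envelope to a small linear space.

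{\bf Linear models.} If $f$ itself is within $\upsilon$ of $V$, then $O(p\log\log p)$ evaluations give error $O(\upsilon\sqrt p)$, while error $O(\upsilon)$ can require exponentially many \citep{du,lsw}. That hardness is caused by the model error and disappears when $\upsilon=0$. Closer in spirit is the exponential lower bound of \citet{was} for planning when the optimal action-value function is exactly linear. The convex envelope is also the value function of a control problem \citep{oberman}. In our setting, though, the dynamics are dictated by the geometry of $\R^n$ and cannot be designed by an adversary.

{\bf Learning the envelope.} The model studied here is that of \citet{azar}. We know of no earlier superpolynomial lower bound for it. Our constructions borrow set systems with small intersections from \citet{nw}, the neighborliness of the trigonometric moment curve \citep{gale}, and successive approximation on colored covers from the superposition theorems of \citet{kolmogorov} and \citet{ostrand}.

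\section{Algorithm}\label{sec:alg}

We first describe how a model of the envelope can be exploited. This also shows what a hard instance has to prevent.

\subsection{Overview}

An evaluation of $f$ gives only an upper bound on $f_c$, unless it is made at a point where $f=f_c$. The next lemma produces such points. For a continuous function $u$, let $x_u$ be the lexicographically largest maximizer of $u$ on $\X$.

\begin{lemma}\label{lem:contact}
If $u+\lambda f_c$ is convex for some $\lambda\ge0$, then $f(x_u)=f_c(x_u)$.
\end{lemma}

We do not know which $u$ have this property. However, a covering argument gives a list of $2^{O(p)}$ functions that contains enough good ones, whatever $f_c$ is.

\subsection{Optimization Protocol}

Suppose that $0\le f\le1$. The algorithm keeps a compact convex set $\C\subset V$ of candidates. Initially $\C$ consists of all convex functions in $V$ with values in $[0,1]$. A \emph{net} for $\C$ is a finite set $\N\subset V$ such that
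\begin{equation}\label{eq:net}
\text{for all } g,h\in\C \text{ there are } u\in\N,\ k\in\C \text{ with } u=g-h+\tfrac14(k-h).
\end{equation}

\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item Repeat $\lceil\log_2(1/\eps)\rceil-1$ times:
\begin{enumerate}
\item Take a smallest net $\N$ for $\C$ and evaluate $f(x_u)$ for all $u\in\N$.
\item Call $g\in\C$ \emph{consistent} if $g(x_u)\le f(x_u)$ for all $u\in\N$, with equality whenever $u+\frac54g$ is convex. Replace $\C$ by the closed convex hull of its consistent members.
\end{enumerate}
\item Take a smallest net $\N$ for $\C$ and any $g\in\C$. Evaluate $f(x_{u-g})$ for all $u\in\N$ and return the best of these points.
\end{enumerate}

\section{Theoretical Results}

\subsection{Assumptions}

The first assumption says that the model is exactly right. The second adds quantitative regularity.

\begin{asm}[Exact model]\label{asm:exact}
The function $f:\X\to[0,1]$ is continuous and $f_c\in V$.
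\end{asm}

\begin{asm}[Lipschitz continuity]\label{asm:lip}
Both $f$ and $f_c$ are $1$-Lipschitz, and $V$ has a basis of convex $1$-Lipschitz functions.
\end{asm}

\noindent{\bf Remark.} \citet{azar} also require the set of minimizers to be convex. This does not affect the lower bounds. Our hard families are finite, so adding one small generic linear function to all members gives each a unique minimizer, at the cost of one basis function and an arbitrarily small change of normalization.

\subsection{Lower Bounds and Performance Guarantees}

We state the results with proof sketches. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsubsection{Lipschitz Setting}

\begin{theorem}\label{thm:lip}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\X=[-1,1]^n$, and let $p$ be sufficiently large in terms of $n$. Then there are a space $V$ with $\dim V\le p$ and a distribution on finitely many functions $f$ satisfying Assumptions~\ref{asm:exact} and~\ref{asm:lip}, such that every algorithm with $T$ evaluations returns a $(1/p)$-optimal point with probability at most
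\[
(T+1)\,p^{-c\sqrt n/\log^2n}.
\]
\end{theorem}

\noindent{\em Sketch of proof.} We build a random convex function $h$ that, near any given interior point, is very likely constant along some direction. Such points are not needed to hold the envelope down, so $f$ can equal a fixed, uninformative function there. The function $h$ is a polynomial of degree $O(\log n)$ in sums of piecewise linear ridge functions, which keeps $\dim V$ small. These sums form $O(\log n)$ concentric layers. Each layer suppresses the randomness of those inside it and introduces much smaller fluctuations of its own. The outermost layer has weights built from an error-correcting code. They vanish often, lie in a small subspace, and cancel exactly on every facet of the cube. \hfill$\square$

\medskip
The exponent of $p$ is unbounded as $n$ grows, which gives the following.

\begin{corollary}\label{cor:poly}
For no constant $A$ and no function $C(n)$ is there an algorithm that, under Assumptions~\ref{asm:exact} and~\ref{asm:lip}, finds an $\eps$-optimal point of $[-1,1]^n$ with probability $1/2$ from $C(n)(p/\eps)^A$ evaluations.
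\end{corollary}

\subsubsection{Continuous Setting}

Without Assumption~\ref{asm:lip} we obtain an exponential bound at constant accuracy.

\begin{theorem}\label{thm:exp}
Let $n\ge1$ and $q\ge2$ be integers and let $p=39nq$. There are a convex body $\X\subset\R^n$, continuous convex functions $\phi_1,\dots,\phi_p$, and a distribution on finitely many continuous $f:\X\to[0,1]$ with the following properties. Each $f$ has $f^*=0$, and $f_c$ is a nonnegative combination of the $\phi_j$. Every algorithm with $T$ evaluations achieves $f(\widehat x)<1$ with probability at most $(T+1)q^{-n}$.
\end{theorem}

\noindent{\em Sketch of proof.} Each $\phi_j$ is a sum of hinge functions whose hyperplanes do not meet in $\X$. Inside $\X$, the function $f$ has to touch its envelope only where hyperplanes from $n$ different $\phi_j$ cross, and only if all $n$ coefficients are positive. We choose sparse random coefficients for which this has probability at most $q^{-n}$. We construct the body and the hinges together, by successive corrections on small caps, so that all the envelopes equal $1$ on the boundary. \hfill$\square$

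\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm:exact}, for every $\X$ and every $\eps\in(0,1/2]$, Algorithm~1 returns an $\eps$-optimal point after at most $88^p\lceil\log_2(1/\eps)\rceil$ evaluations.
\end{theorem}

\noindent{\em Sketch of proof.} A volume estimate gives nets of size $88^p$. By \eqref{eq:net}, any two candidates are compared at a point where their difference is nearly maximal. Hence each round halves the diameter of $\C$. \hfill$\square$

\subsubsection{Dependence on Dimension}

Let $Q(n,p,\eps)$ be the number of evaluations needed for success probability $1/2$ under Assumption~\ref{asm:exact}, for the worst $\X\subset\R^n$ and $V$. Theorem~\ref{thm:exp} gives $Q=\Omega(p^n)$ for each fixed $n$. Taking $q=2$ and a domain of dimension $\lfloor p/78\rfloor$ settles the high-dimensional case.

\begin{corollary}
For $p\ge78$, $n\ge p/78$ and $\eps\le1/2$,
\[
2^{\lfloor p/78\rfloor-1}-1\ \le\ Q(n,p,\eps)\ \le\ 88^p\lceil\log_2(1/\eps)\rceil.
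\]
Thus $Q(n,p,\eps)=2^{\Theta(p)}$ for fixed $\eps$.
\end{corollary}

A model of the envelope therefore replaces an exponential in $n$ by an exponential in $p$. This does not contradict the conditional rate of \citet{azar}. It shows that their error-bound assumption cannot be dropped, or replaced by polynomial estimates that hold in general, by any change of loss, sampling rule or analysis. The same is true when the model is only approximate, since an exact model is a special case.

\section{Discussion and Future Work}

A short description of the convex envelope does not make a black-box function easy to minimize. The obstacle is finding the points where the function touches its envelope. Their location can depend on the coefficients in a highly nonlinear way, even though the envelope is linear in them. Efficient methods need a further hypothesis that makes such points accessible.

Two quantitative questions remain. In Thm.~\ref{thm:lip} the exponent of $p$ is of order $\sqrt n/\log^2n$, whereas grid search gives exponent $O(n)$, and we do not know the right order. Also, the functions in Thm.~\ref{thm:exp} live on a specially built body, and we have no bound on their slopes near its boundary. We do not know whether $2^{\Omega(p)}$ evaluations can be necessary for $1$-Lipschitz functions at polynomial accuracy.

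\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2016)]{azar} Azar, M.~G., Dyer, E.~L., and K\"ording, K.~P. (2016). Convex relaxation regression: Black-box optimization of smooth functions by learning their convex envelopes. In {\em UAI}. arXiv:1602.02191.
\bibitem[Balkanski and Singer(2017)]{bs} Balkanski, E. and Singer, Y. (2017). The sample complexity of optimizing a convex function. In {\em COLT}.
\bibitem[Belloni et~al.(2015)]{belloni} Belloni, A., Liang, T., Narayanan, H., and Rakhlin, A. (2015). Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In {\em COLT}.
\bibitem[DeVore and Lorentz(1993)]{dl} DeVore, R.~A. and Lorentz, G.~G. (1993). {\em Constructive Approximation}. Springer.
\bibitem[Du et~al.(2020)]{du} Du, S.~S., Kakade, S.~M., Wang, R., and Yang, L.~F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? In {\em ICLR}.
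\bibitem[Gale(1963)]{gale} Gale, D. (1963). Neighborly and cyclic polytopes. {\em Proc. Sympos. Pure Math.}, 7:225--232.
\bibitem[Kerger(2026)]{kerger} Kerger, P. (2026). Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335.
\bibitem[Kleibohm(1967)]{kleibohm} Kleibohm, K. (1967). Bemerkungen zum Problem der nichtkonvexen Programmierung. {\em Unternehmensforschung}, 11:49--60.
\bibitem[Kolmogorov(1957)]{kolmogorov} Kolmogorov, A.~N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. {\em Dokl. Akad. Nauk SSSR}, 114:953--956.
\bibitem[Lattimore et~al.(2020)]{lsw} Lattimore, T., Szepesv\'ari, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. In {\em ICML}.
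\bibitem[Nemirovski and Yudin(1983)]{ny} Nemirovski, A. and Yudin, D. (1983). {\em Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem[Nisan and Wigderson(1994)]{nw} Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. {\em J. Comput. Syst. Sci.}, 49:149--167.
\bibitem[Oberman(2007)]{oberman} Oberman, A.~M. (2007). The convex envelope is the solution of a nonlinear obstacle problem. {\em Proc. Amer. Math. Soc.}, 135:1689--1694.
\bibitem[Ostrand(1965)]{ostrand} Ostrand, P.~A. (1965). Dimension of metric spaces and Hilbert's problem 13. {\em Bull. Amer. Math. Soc.}, 71:619--622.
\bibitem[Protasov(1996)]{protasov} Protasov, V.~Yu. (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. {\em Math. Notes}, 59:69--74.
\bibitem[Risteski and Li(2016)]{rl} Risteski, A. and Li, Y. (2016). Algorithms and matching lower bounds for approximately-convex optimization. In {\em NIPS}.
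\bibitem[Rockafellar(1970)]{rock} Rockafellar, R.~T. (1970). {\em Convex Analysis}. Princeton University Press.
\bibitem[Rogers and Shephard(1957)]{rs} Rogers, C.~A. and Shephard, G.~C. (1957). The difference body of a convex body. {\em Arch. Math.}, 8:220--233.
\bibitem[Singer and Vondr\'ak(2015)]{sv} Singer, Y. and Vondr\'ak, J. (2015). Information-theoretic lower bounds for convex optimization with erroneous oracles. In {\em NIPS}.
\bibitem[Stein(1956)]{stein} Stein, S. (1956). The symmetry function in a convex body. {\em Pacific J. Math.}, 6:145--148.
\bibitem[Weisz et~al.(2021)]{was} Weisz, G., Amortila, P., and Szepesv\'ari, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In {\em ALT}.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

Both lower bounds end with the following lemma. For a continuous convex function $h$ on a convex body $\X$, let $E(h)$ be the set of interior points that are not the midpoint of any nondegenerate segment on which $h$ is affine.

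\begin{lemma}\label{lem:hide}
(a) If $f\ge h$ is continuous and $f=h$ on $\partial\X\cup E(h)$, then $f_c=h$.

(b) Let $F$ be a fixed continuous function, and let $f$ be a random function that always has $f^*+\eps<\min F$. If $\Pr[f(x)\ne F(x)]\le\nu$ for every $x$, then an algorithm with $T$ evaluations returns an $\eps$-optimal point with probability at most $(T+1)\nu$.
\end{lemma}

\begin{proof}
(a) Clearly $h\le f_c$. Let $a\le f$ be affine and let $x=x_{a-h}$. If $h$ were affine on a segment with midpoint $x$, the whole segment would maximize $a-h$, contradicting the choice of $x$. So $x\in\partial\X\cup E(h)$, and $\max(a-h)=a(x)-f(x)\le0$. Taking the supremum over $a$ gives $f_c\le h$.

(b) Fix the random seed of the algorithm and run it on $F$. This determines $T+1$ points, including the output. If $f=F$ at all of them, the run on $f$ is the same and fails. A union bound completes the proof.
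\end{proof}

\subsection{Proof of Lem.~\ref{lem:contact}}

Write $u=g-\lambda f_c$ with $g$ convex. By \eqref{eq:env}, $x_u=\sum_i\alpha_ix_i$ and $f_c(x_u)=\sum_i\alpha_if(x_i)$ for some positive weights with sum one. Then
\[
\sum_i\alpha_iu(x_i)\ \ge\ g(x_u)-\lambda\sum_i\alpha_if(x_i)=u(x_u).
\]
So every $x_i$ maximizes $u$. Their average is the lexicographically largest maximizer, so all of them equal $x_u$. Hence $f_c(x_u)=f(x_u)$. \hfill$\square$

\subsection{Proof of Thm.~\ref{thm:lip}}

We may assume that $n$ is odd, since the functions can ignore one coordinate. Fix a large odd $n$ and a power of two $m\in[2n^6,4n^6)$. Put
\[
N=2n,\qquad K=\lceil3\log_2n\rceil,\qquad R=K+5,\qquad q=m^d,
\]
where the integer $d$ is sufficiently large in terms of $n$. Constants in $O(\cdot)$ may depend on $n$ but not on $d$. The constants $c_1,c_2,c_3$ are positive and absolute. We use the scales
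\[
\eta=q^{-n^3},\qquad \ell_k=q^{-2^k}\quad(1\le k\le K),\qquad \ell=\ell_K\le\eta.
\]
We work on $\X=[-R,R]^n$ and rescale at the end. Let $s_1,\dots,s_N$ be the affine functions $R\pm x_i$. Then $s=\min_is_i$ is the distance to the boundary.

\subsubsection*{Weights that cancel on lines}

Let $\F\supset\F_2$ be the field with $m$ elements. Let $D=\F^{5d}\times\F_2^N$ and $\T=D^N$. A \emph{line in direction $i$} is a subset of $\T$ obtained by fixing every component of $t=(t_1,\dots,t_N)$ except $t_i$. The \emph{label} $S(t)\subseteq[N]$ is the set whose indicator vector is the sum of the $\F_2^N$-parts of $t_1,\dots,t_N$.

\begin{lemma}\label{lem:weights}
There is a random vector $w\in[0,\infty)^\T$, taking finitely many values, such that:
\begin{enumerate}
\item[(a)] $w$ lies in a fixed linear space of dimension at most $q^4$;
\item[(b)] for every line $L$ and every $S\subseteq[N]$, we always have $\sum_{t\in L,\,S(t)=S}w_t=|D|^{1-N}$;
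\item[(c)] any $(n+1)/2$ distinct coordinates of $w$ are all positive with probability at most $q^{-c_1\sqrt n/\log n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign to $t$ the word $\xi_t=\sum_iM_it_i\in\F^{[d]\times[m]}$, where each $M_i$ is a $dm\times(5d+N)$ matrix over $\F$. We choose the matrices so that:
\begin{enumerate}
\item[(i)] any $2d$ rows of any $M_i$, restricted to the first $5d$ columns, are linearly independent;
\item[(ii)] for $t\ne t'$, the words $\xi_t$ and $\xi_{t'}$ agree in at most $n^2d$ positions.
\end{enumerate}
For uniformly random matrices, (i) fails with probability at most $N\binom{dm}{2d}m^{-3d}\le N(2/m)^d$. Property (ii) fails with probability at most $|\T|\binom{dm}{n^2d}m^{-n^2d}\le m^{6Nd}(e/n^2)^{n^2d}$. Both bounds tend to zero as $d\to\infty$, so we can fix suitable matrices.

Let $b(j,u,z)$, for $j\in[d]$, $u\in[m]$ and $z\in\F$, be independent bits with mean $n/m$. For a word $\xi$ define
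\[
Z(\xi)=\prod_{j=1}^d\Big(\sum_{u=1}^m b\big(j,u,\xi(j,u)\big)-n\Big)^2,
\]
and let $\bar Z$ be the average of $Z$ over all of $\F^{[d]\times[m]}$. For a fixed word, the factors are independent and each is nonzero with probability at least $1/2$. Hence $\Pr[\bar Z>0]\ge2^{-d}$. We condition on this event and set
\[
w_t=2^N|D|^{-N}Z(\xi_t)/\bar Z.
\]

(a) The $j$th factor is a quadratic polynomial in its own $m^2$ bits, so it is a combination of at most $m^4$ monomials. Thus the vector $(Z(\xi_t))_t$ is a combination of at most $m^{4d}=q^4$ fixed vectors.

(b) When $Z(\xi)$ is expanded, each term depends on at most $2d$ letters of $\xi$. Let $t$ range over the $|D|/2^N$ points with label $S$ on a line in direction $i$. Then the first part of $t_i$ ranges over $\F^{5d}$ and everything else is fixed. By (i), any $2d$ letters of $\xi_t$ are jointly uniform. So the average of $Z(\xi_t)$ over these points is $\bar Z$.

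(c) We first ignore the conditioning. Call a position \emph{shared} if two of the given words agree there. By (ii) there are at most $n^4d/2$ shared positions. So at least $d/2$ values of $j$ have at most $n^4$ shared positions $(j,u)$. Fix such a $j$. At its shared positions the words read at most $n^5$ bits, whose sum has mean at most $1/2$. This sum exceeds $\sqrt n$ with probability at most $2^{-\sqrt n}$.

Condition on these bits and suppose that their sum is at most $\sqrt n$. The remaining sums for the different words use disjoint bits. They are independent binomial variables with success probability $n/m$ and mean in $[n-1,n]$. The $j$th factor of a word vanishes when its remaining sum equals a prescribed integer in $[n-\sqrt n,n]$. By Stirling's formula this has probability at least $c_2/\sqrt n$. So the $j$th factors of all the words are nonzero with probability at most
\[
2^{-\sqrt n}+(1-c_2/\sqrt n)^{n/2}\le e^{-c_3\sqrt n}.
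\]
Different values of $j$ are independent. After conditioning on $\bar Z>0$, the probability in (c) is therefore at most $2^de^{-c_3\sqrt n\,d/2}$. The claim follows from $d=\log q/\log m$.
\end{proof}

Next we attach an affine function to each index, so that few of these functions are close to one another at any point.

\begin{lemma}\label{lem:shifts}
There are numbers $\alpha_{i,\tau}\in[0,1]$, for $i\in[N]$ and $\tau\in D$, such that the functions $\sigma_t(x)=\sum_i\alpha_{i,t_i}s_i(x)$ have the following property. For every $x\in\intr\X$ and $z\in\R$, at most $N^N$ indices $t$ satisfy $|\sigma_t(x)-z|\le\eta s(x)$.
\end{lemma}

\begin{proof}
Choose the numbers independently and uniformly. If more than $N^N$ indices satisfy the inequality, then for some $i$ there are $N+1$ of them, $t^0,\dots,t^N$, with distinct $i$th components. Put $v_k=(\alpha_{k,t_k^j})_{j=0}^N\in\R^{N+1}$. Dividing the inequalities by $s_i(x)\ge s(x)$ shows that $v_i$ is within $\eta$, in the maximum norm, of the span of $\mathbf 1$ and the $v_k$ with $k\ne i$.

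This last event does not involve $x$ or $z$. The span has dimension at most $N$ and is independent of $v_i$, which is uniform on $[0,1]^{N+1}$. So the event has probability at most $2(N+1)\eta$. There are at most $N|\T|^{N+1}=O(q^{5N(N+1)})$ choices of $i,t^0,\dots,t^N$, and $5N(N+1)<n^3$. A union bound completes the proof.
\end{proof}

\subsubsection*{The layers}

All random functions below have finitely many outcomes. The \emph{spread} of such a function at $x$ is the difference between its largest and smallest possible values at $x$. We construct random functions $G_k,y_k$ on $\X$, for $1\le k\le K+1$, and a constant $\Lambda=O(1)$, with these properties.
\begin{enumerate}
\item[(L1)] $1\le G_k\le2$ and $y_k=O(1)$. Both are $O(1)$-Lipschitz, and $\Lambda G_k\pm y_k$ are convex. If $\|x\|\le k+\frac13$, then $G_k(x)=y_k(x)=1$.
\item[(L2)] For $k\le K$, the spreads of $G_k$ and $y_k$ are $O(\ell_k^2)$. If $\|x\|\ge k+1$, then $y_k(x)=O(\ell_k^2)$.
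\item[(L3)] The spreads of $G_{K+1}$ and $y_{K+1}$ at $x$ are $O(\ell^2s(x))$, and $y_{K+1}(x)=O(s(x))$.
\end{enumerate}
We use piecewise linear interpolation on a uniform grid of mesh $\rho$. It is a linear operation that preserves convexity and Lipschitz constants. For a function with Lipschitz derivative, it changes values by $O(\rho^2)$ and slopes by $O(\rho)$.

\medskip\noindent{\bf Inner layers.} Let $k\le K$. Take a $C^\infty$ function $Y_k$ that equals $0$ on $[0,k+\frac12]$ and $1$ on $[k+1,\infty)$. There is a $C^\infty$ function $\psi_k$, vanishing on $(-\infty,k+\frac12]$, with
\[
\mathbb E\,\psi_k(\langle\omega,x\rangle)=Y_k(\|x\|)\qquad\text{for $\omega$ uniform on the unit sphere.}
\]
Indeed, put $r=\|x\|$, and write $\psi_k(z)=2z\,u(z^2)$ for $z>0$. The left side is then a constant times $r^{2-n}\int_0^{r^2}u(v)(r^2-v)^{(n-3)/2}dv$. Since $n$ is odd, this integral is a repeated primitive of $u$. So we can take $u$ proportional to the derivative of order $(n-1)/2$ of $v^{(n-2)/2}Y_k(\sqrt v)$.

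By Carath\'eodory's theorem there are $J\le q^{1/3}$ unit vectors $\omega_j$ and weights $\mu_j\ge0$, with sum one, that average exactly all polynomials of degree less than $\lfloor q^{1/(3n)}\rfloor$ over the sphere. On a bounded interval, polynomials approximate a $C^\infty$ function faster than any power of their degree \citep[Jackson's theorem; see][]{dl}. Since $n$ and $K$ are fixed, it follows that
\begin{equation}\label{eq:quad}
\sum_j\mu_j\psi_k(\langle\omega_j,x\rangle)=Y_k(\|x\|)+O(\ell^2)\qquad\text{on }\X.
\end{equation}

Let $g_k(z)=(z-k-\frac12)_+^2/(R^2n)$. For a large constant $\Lambda$, the functions $\Lambda g_k\pm\psi_k$ are convex for $z\le R\sqrt n+1$. Draw $\zeta_{kj}\in[q]$ independently and uniformly. Let $\tilde g_{kj}$ and $\tilde\psi_{kj}$ be the interpolants of $g_k$ and $\psi_k$ on the grid $\ell_k(\mathbb Z+\zeta_{kj}/q)$, and define
\[
G_k(x)=1+\sum_j\mu_j\tilde g_{kj}(\langle\omega_j,x\rangle),\qquad
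y_k(x)=1-\sum_j\mu_j\tilde\psi_{kj}(\langle\omega_j,x\rangle).
\]
Properties (L1) and (L2) follow from the facts about interpolation and from \eqref{eq:quad}. Also, $\Lambda g_1-\psi_1$ is convex and vanishes on a half-line, so it is nonnegative on the relevant range. Hence
\begin{equation}\label{eq:rise}
\Lambda(G_1(x)-1)\ge1-y_1(x)\ge\tfrac12\qquad\text{when }\|x\|=2.
\end{equation}

\medskip\noindent{\bf Outer layer.} Let $\psi$ be a $C^\infty$ function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $g(z)=2^{-N-2}(2-z)_+^2$, and enlarge $\Lambda$ so that $\Lambda g\pm\psi$ are convex. Let $\tilde g,\tilde\psi$ be their interpolants on $\ell\mathbb Z$. Put $a_S=\sum_{i\in S}s_i$. With $w$ from Lem.~\ref{lem:weights}, drawn independently of the $\zeta_{kj}$, define
\[
G_{K+1}=1+\sum_{t:\,S(t)\ne\emptyset}w_t\,\tilde g(a_{S(t)}+\ell\sigma_t),\qquad
y_{K+1}=\sum_t(-1)^{|S(t)|}w_t\,\tilde\psi(a_{S(t)}+\ell\sigma_t).
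\]
By Lem.~\ref{lem:weights}(b), the weights with any given label sum to one. Since $0\le\sigma_t=O(1)$, the terms of $y_{K+1}$ with empty label add up to the constant $1$. All other terms vanish when $\|x\|\le K+2$, because then every $s_i\ge3$. This gives (L1).

On the facet $s_i=0$, the value of $\sigma_t$ is the same for all $t$ on a line in direction $i$, and $a_S=a_{S\cup\{i\}}$. Every label has the same total weight on such a line. So for $i\notin S$ the labels $S$ and $S\cup\{i\}$ cancel in $y_{K+1}$. Thus $y_{K+1}=0$ on $\partial\X$, and the Lipschitz bound gives $y_{K+1}=O(s)$.

To bound the spreads, fix $x$ and $S$, and choose $i$ with $s_i(x)=s(x)$. For $t$ on a line $L$ in direction $i$, write $\sigma_t=\sigma_L+\alpha_{i,t_i}s$, where $\sigma_L$ does not depend on $t$. At the point $x$,
\[
\tilde\psi(a_S+\ell\sigma_t)=\tilde\psi(a_S+\ell\sigma_L)+\ell s\,\psi'(a_S)\,\alpha_{i,t_i}+O(\ell^2s).
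\]
Multiply by $w_t$ and sum over all $t$ with label $S$. The first term is constant on lines in direction $i$. The second is constant on lines in any other direction. By Lem.~\ref{lem:weights}(b), neither sum depends on the outcome. The same argument applies to $\tilde g$, which proves (L3).

\subsubsection*{The convex function}

For a small constant $\delta>0$ that depends only on $n$, define
\begin{equation}\label{eq:rec}
A_0=0,\qquad A_k=G_k^2+\delta^2y_k^4\,(18+A_{k-1}),\qquad h=A_{K+1}.
\end{equation}

\begin{lemma}\label{lem:convex}
If $\delta$ is small enough, then $h$ is convex and $O(1)$-Lipschitz, with values in $[1,9]$. The value $h(0)$ is not random. There is a constant $\beta>h(0)$, with $\beta-h(0)$ depending only on $n$, such that $h(x)\ge\beta$ whenever $\|x\|\ge2$.
\end{lemma}

\begin{proof}
We show by induction that $H_k=\sqrt{A_k}$ is convex with values in $[0,3]$. Let $B=O(1)$ bound all $|y_k|$. Then $H_k=\Phi(G_k,y_k,H_{k-1})$, where
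\[
\Phi(G,y,H)=\big\|\big(G,\ \delta y^2\sqrt{18+H^2}\,\big)\big\|\qquad\text{on }[1,2]\times[-B,B]\times[0,3].
\]
The function $(18+H^2)^{-1/2}$ is positive and concave on $[0,3]$. So $y^2\sqrt{18+H^2}$, which is a square divided by this function, is jointly convex. Thus $\Phi$ is the norm of a vector with nonnegative convex entries, and it is convex.

For small $\delta$ we have $\Phi\le3$, $\partial_G\Phi\ge\frac13$, $|\partial_y\Phi|\le\frac1{3\Lambda}$ and $\partial_H\Phi\ge0$ throughout the box. By (L1) and the induction hypothesis, every tangent plane of $\Phi$, composed with $(G_k,y_k,H_{k-1})$, is a convex function of $x$. So is their supremum $H_k$. Hence $h=H_{K+1}^2$ is convex. The Lipschitz bound follows from (L1).

For $\|x\|\le2$, all layers after the first are constant, so $h$ equals $\delta^{2K}A_1$ plus a fixed constant. We have $A_1(0)=1+18\delta^2$. By \eqref{eq:rise}, $A_1\ge1+1/\Lambda$ when $\|x\|=2$. If $18\delta^2\le1/(2\Lambda)$, then $h\ge\beta:=h(0)+\delta^{2K}/(2\Lambda)$ on this sphere. By convexity the same holds outside it.
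\end{proof}

Let $F$ be the pointwise maximum of $\beta$ and all outcomes of $h$. Define
\[
r(x)=\begin{cases}
\ell_1/(4q),&\|x\|<2,\\
\ell_k/(4q),&k\le\|x\|<k+1,\quad 2\le k\le K,\\
\ell\eta\,s(x)/(2N),&\|x\|\ge K+1.
\end{cases}
\]
The next two lemmas show that $r(x)$ controls both the gap $F-h$ and the distance to $E(h)$.

\begin{lemma}\label{lem:gap}
For some $\lambda=O(q^3)$, we always have $0\le F-h\le\lambda r$ on $\X$. In particular $h=F$ on $\partial\X$.
\end{lemma}

\begin{proof}
For $\|x\|<2$ we have $F-h\le9$ and $r=q^{-3}/4$. For $\|x\|\ge2$, Lem.~\ref{lem:convex} shows that $F-h$ is at most the spread of $h$. By (L2) and \eqref{eq:rec}, for $k\le K$ and $\|x\|\ge k+1$ we have $A_k=G_k^2+O(\ell_k^8)$. So $A_k$ has spread $O(\ell_k^2)$ there.

Suppose that $k\le\|x\|<k+1$ with $2\le k\le K$. Then $A_{k-1}$, $G_k$ and $y_k$ have spread $O(\ell_{k-1}^2)=O(\ell_k)$, and the later layers are constant. So $h$ has spread $O(\ell_k)=O(qr)$.

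Suppose that $\|x\|\ge K+1$. Then $A_K$ has spread $O(\ell^2)$, and in \eqref{eq:rec} it is multiplied by $y_{K+1}^4=O(s)$. Together with (L3), this shows that $h$ has spread $O(\ell^2s)$. This is $O(r)$ because $\ell\le\eta$.
\end{proof}

\begin{lemma}\label{lem:flat}
For each $x\in\intr\X$, the open ball of radius $r(x)$ about $x$ meets $E(h)$ with probability $O(q^{-c_1\sqrt n/\log n})$.
\end{lemma}

\begin{proof}
The ball lies in $\intr\X$. Each index $(k,j)$ of an inner layer, and each index $t$ of the outer layer, contributes ridge functions of a single affine form. Call the index \emph{bent} if one of its contributions is not affine on the ball.

Consider an inner layer $k$. If $k\ge2$ and $\|x\|<k$, its contributions vanish on the ball. Otherwise $r(x)\le\ell_k/(4q)$. Then the image of the ball under $\langle\omega_j,\cdot\rangle$ meets the grid for at most one of the $q$ values of $\zeta_{kj}$. So inner indices are bent independently, each with probability at most $1/q$. The probability that at least $n/4$ are bent is at most $(KJ/q)^{n/4}\le q^{-n/8}$.

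An outer index can be bent only if $\|x\|\ge K+1$. The form $a_{S(t)}+\ell\sigma_t$ is $2N$-Lipschitz. So if $t$ is bent, then $w_t>0$ and
\[
|\sigma_t(x)+a_{S(t)}(x)/\ell-z|\le\eta s(x)\qquad\text{for some }z\in\mathbb Z.
\]
There are $O(1)$ labels, and $O(1)$ possible integers $z$ for each label. By Lem.~\ref{lem:shifts}, the displayed condition holds for only $O(1)$ indices $t$, and these do not depend on the outcome. By Lem.~\ref{lem:weights}(c), the probability that at least $(n+1)/2$ of them are bent is $O(q^{-c_1\sqrt n/\log n})$.

Outside these two events, fewer than $3n/4$ indices are bent. Their affine forms are constant along a common subspace of dimension more than $n/4$. The other contributions to the $2K+2$ functions $G_k,y_k$ add up to $2K+2$ functions that are affine on the ball. Since $n/4>2K+2$, some nonzero direction in the subspace leaves all of these constant too. By \eqref{eq:rec}, $h$ is constant along that direction throughout the ball. So the ball misses $E(h)$.
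\end{proof}

\subsubsection*{Completing the proof}

The set $E(h)$ is nonempty, since it contains the minimizer $x_{-h}$. Define
\[
f=\min\big\{F,\ h+\lambda\operatorname{dist}(\cdot,E(h))\big\}.
\]
This function is $O(q^3)$-Lipschitz. We have $f\ge h$, with equality on $\partial\X\cup E(h)$, so $f_c=h$ by Lem.~\ref{lem:hide}(a). Thus $f^*\le h(0)$, while $\min F\ge\beta$. By Lems.~\ref{lem:gap} and~\ref{lem:flat},
\[
\Pr[f(x)\ne F(x)]=O(q^{-c_1\sqrt n/\log n})\qquad\text{for every }x\in\X.
\]

Let $V$ be the span of all outcomes of $h$. It has a basis consisting of such outcomes. The constant $1$ and all outcomes of all $G_k,y_k$ lie in a space of dimension at most $1+2KJq+2q^4\le q^5$, by Lem.~\ref{lem:weights}(a). By \eqref{eq:rec}, $h$ is a polynomial of degree at most $4(K+1)$ in these functions. So $\dim V\le q^{20(K+1)}$.

Now rescale the domain to $[-1,1]^n$ and multiply all functions by $q^{-4}$. For large $d$, Assumptions~\ref{asm:exact} and~\ref{asm:lip} hold, and $\min F-f^*>q^{-5}$. Given a large $p$, choose the largest $d$ with $q^{20(K+1)}\le p$. Then $1/p\le q^{-5}$ and $p\le q^{21(K+1)}$. Since $K=\lceil3\log_2n\rceil$, Lem.~\ref{lem:hide}(b) gives the theorem. \hfill$\square$

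\subsection{Proof of Thm.~\ref{thm:exp}}

The notation of the previous subsection is no longer in force. We call the indices $j\in[p]$ \emph{colors}. Put $\vartheta_j=2\pi j/p$. Let $W$ be the space of all $u\in\R^p$ such that $\sum_ju_jg(\vartheta_j)=0$ for every trigonometric polynomial $g$ of degree at most $3n$. Split $[p]$ into $39n$ blocks of $q$ consecutive colors. A \emph{transversal} is a set with one color from each block.

\begin{lemma}\label{lem:trig}
(a) Every nonzero $u\in W$ has more than $3n$ positive coordinates.

(b) For every transversal $S$ there is a vector $\theta\ge0$, supported in $S$, with $\theta-\mathbf 1\in W$.
\end{lemma}

\begin{proof}
(a) Suppose that the set $J$ of positive coordinates has size at most $3n$. Testing against $\prod_{j\in J}(1-\cos(\vartheta-\vartheta_j))$ gives $u_j=0$ for $j\notin J$. Testing against $1$ then gives $u=0$.

(b) By Farkas' lemma, it suffices to show that $\sum_jg(\vartheta_j)=\frac p{2\pi}\int g$ is nonnegative whenever $g$ has degree at most $3n$ and $g(\vartheta_j)\ge0$ for $j\in S$. The circle splits into $39n$ equal arcs, each containing a point where $g\ge0$. Bernstein's inequality $\int|g'|\le3n\int|g|$ \citep[see][]{dl} gives
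\[
\int(-g)_+\le\frac{2\pi}{39n}\int|g'|\le\frac{2\pi}{13}\int|g|\le\frac12\int|g|.
\]
Hence $\int g\ge0$.
\end{proof}

The next two lemmas cover the boundary of a convex body by small colored caps.

\begin{lemma}\label{lem:color}
Let $Y\subset\R^n$ be compact. Let $O_1,\dots,O_p$ be open sets such that each point of $Y$ lies in at least $2n$ of them. Then there are compact sets $Y_{ij}\subseteq O_j$, for $0\le i<n$ and $j\in[p]$, such that $\bigcup_jY_{ij}=Y$ for each $i$, and $Y_{ij}\cap Y_{i'j}=\emptyset$ for $i\ne i'$.
\end{lemma}

\begin{proof}
For each $i$ in turn, we cover $Y$ by finitely many colored open axis-parallel cubes $B_1,B_2,\dots$. The \emph{piece} of $B_k$ is $(Y\cap\overline{B_k})\setminus\bigcup_{k'<k}B_{k'}$, and $Y_{ij}$ is the union of the pieces of color $j$. We keep the facet hyperplanes of all cubes in all covers distinct. Then a point lies on the boundary of at most $n$ cubes in total.

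In each cover, a point lies in the piece of the first cube that contains it. Any other piece containing it belongs to a cube that has the point on its boundary. So after $i\le n-1$ covers, each $x\in Y$ lies in at most $i+n<2n$ pieces. Hence $x$ belongs to the open set $O_j\setminus\bigcup_{i'<i}Y_{i'j}$ for some $j$. Take a cube about $x$ whose closure lies in this set, and give it color $j$. A finite subcover, enlarged slightly to make the facet hyperplanes distinct, is the next cover.
\end{proof}

\begin{lemma}\label{lem:caps}
Let $I\subset\intr P$ be convex bodies and let $\delta>0$. Let $O_1,\dots,O_p$ be as in Lem.~\ref{lem:color} for $Y=P\setminus\intr I$. Then there are a polytope $P'\subseteq P$ with $I\subset\intr P'$, and finitely many colored nonconstant affine functions $a$, with caps $C_a=P'\cap\{a\ge0\}$, such that:
\begin{enumerate}
\item[(a)] every $a$ is at most $1$ on $P'$, and at each point of $\partial P'$ some $a$ equals $1$;
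\item[(b)] a cap of color $j$ lies in $O_j$, misses $I$, and has diameter at most $\delta$;
\item[(c)] caps of the same color are disjoint, and no point lies in more than $n$ caps.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the sets $Y_{ij}$ from Lem.~\ref{lem:color}, and a strictly convex body $B\subseteq P$ with $I\subset\intr B$. Decrease $\delta$ so that $\operatorname{dist}(I,\partial B)>2\delta$, and so that for each $j$ the $\delta$-neighborhoods of the sets $Y_{ij}$ are disjoint and lie in $O_j$. Let $Q_0\subset B$ be a polytope close to $B$. By strict convexity, we can arrange that $I\subset\intr Q_0$ and that all proper faces of $Q_0$ have diameter less than $\delta$ and distance more than $\delta$ from $I$.

For each nonempty proper face $G$ of $Q_0$, choose an affine function $b_G$ that vanishes on $G$ and is positive on $Q_0\setminus G$. For $i=0,\dots,n-1$ in turn, choose $\tau_i>0$ and put
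\[
Q_{i+1}=\{x\in Q_i:\ b_G(x)\ge\tau_i\text{ for all faces $G$ of $Q_0$ of dimension } i\}.
\]
The compact set $Q_i$ misses all faces of dimension less than $i$. So the faces of dimension $i$ meet $Q_i$ in disjoint sets. We can therefore take $\tau_i$ so small that, for these faces, the sets $Q_i\cap\{b_G\le2\tau_i\}$ are disjoint and the sets $Q_0\cap\{b_G\le2\tau_i\}$ have diameter less than $\delta$. The latter sets miss $I$.

Let $P'=Q_n$. For a face $G$ of dimension $i$, take $a=2-b_G/\tau_i$, with any color $j$ such that $G$ meets $Y_{ij}$. Since $P'\subset\intr Q_0$, property (a) holds. The cap lies in the $\delta$-neighborhood of $Y_{ij}$, which gives (b). Caps from faces of the same dimension are disjoint by the choice of $\tau_i$. Caps of the same color from different dimensions are disjoint by the choice of $\delta$. This gives (c).
\end{proof}

We now construct the domain and the basis together. Hyperplanes are \emph{in general position} if any $k$ of them with a common point intersect in codimension $k$. In particular, at most $n$ pass through any point.

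\begin{lemma}\label{lem:basis}
There are a convex body $\X$ containing $0$ and a countable family of colored affine functions $a$ with the following properties.
\begin{enumerate}
\item[(a)] The sum $\phi_j$ of the functions $a_+$ of color $j$ converges uniformly on $\X$, and $\phi_j(0)=0$.
\item[(b)] On each compact subset of $\intr\X$, all but finitely many $a$ are negative.
\item[(c)] The hyperplanes $\{a=0\}$ are in general position, and no two of the same color meet in $\X$.
\item[(d)] On $\partial\X$, the vector $\phi=(\phi_1,\dots,\phi_p)$ is orthogonal to $W$ and has sum $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $W$, and put $v_j=(1,\Pi e_j)\in\R\times W$. Property (d) says that the \emph{residual} $z=(1,0)-\sum_j\phi_jv_j$ vanishes on $\partial\X$.

By Lem.~\ref{lem:trig}(a) and compactness, there is $\kappa\in(0,1]$ such that every $u\in W$ has at least $3n$ coordinates with $u_j\ge\kappa\|u\|$. Put $\gamma=\kappa^2/8$, and consider the open convex cone
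\[
\Gamma=\{(z_0,u)\in\R\times W:\ \|u\|<\kappa z_0/2\}.
\]
We claim that for every $z=(z_0,u)\in\Gamma$,
\begin{equation}\label{eq:adm}
z-\gamma z_0v_j\in\Gamma\qquad\text{for at least $3n$ colors } j.
\end{equation}
We may take $z_0=1$. If $u_j\ge\kappa\|u\|$, then $\|u-\gamma\Pi e_j\|^2\le\|u\|^2-2\gamma\kappa\|u\|+\gamma^2$. The right side is convex in $\|u\|$. It is less than $\kappa^2(1-\gamma)^2/4$ both at $\|u\|=0$ and at $\|u\|=\kappa/2$. This proves \eqref{eq:adm}.

\emph{The induction.} At stage $t$ we have a convex body $P_t$ with $0\in\intr P_t$, an inner body $I_t=(1-\delta_t)P_t$ with $0<\delta_t\le1/(t+2)$, and finitely many colored affine functions. Their hyperplanes satisfy (c) with $P_t$ in place of $\X$. Their residual $z$ satisfies
\begin{equation}\label{eq:inv}
z(x)\in\Gamma\quad\text{and}\quad z_0(x)<2\Big(1-\frac\gamma{2n}\Big)^t\qquad\text{on } Y_t=P_t\setminus\intr I_t.
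\end{equation}
We start with the unit ball, $\delta_0=1/2$, and no functions.

Let $O_j$ be the open set of points $x$ that satisfy $z(x)-\gamma z_0(x)v_j\in\Gamma$ and lie on no existing hyperplane of color $j$. By \eqref{eq:adm} and general position, each point of $Y_t$ lies in at least $2n$ of these sets. Apply Lem.~\ref{lem:caps} to $I_t$ and $P_t$, with $\delta$ so small that $z_0$ varies by a factor of at most $2$ on each cap. Put $P_{t+1}=P'$.

Replace the new functions $a$, one at a time, by $(a-b)/(1-b)$ with $b\in(0,1)$. This preserves the conclusions of Lem.~\ref{lem:caps}, and all but finitely many values of $b$ preserve general position. Discard the functions whose caps are empty. Add each remaining function to the family as $w_aa$, where
\[
w_a=\frac\gamma n\min_{C_a}z_0.
\]
Hyperplanes of the same color still do not meet in $P_{t+1}$, by Lem.~\ref{lem:caps}(b) and (c).

Let $x\in Y_t\cap P_{t+1}$. The total increment $\sum_aw_aa_+(x)$ is at most $\gamma z_0(x)$, and it involves only colors with $x\in O_j$. So the new residual is a convex combination of $z(x)$ and points $z(x)-\gamma z_0(x)v_j\in\Gamma$. It therefore lies in $\Gamma$. On $\partial P_{t+1}$ some $a$ equals $1$, so the increment is at least $\gamma z_0(x)/(2n)$. Thus both conditions in \eqref{eq:inv} hold on $\partial P_{t+1}$ with $t+1$ in place of $t$. They are open conditions. So for small $\delta_{t+1}$ they hold on $Y_{t+1}$, and also $I_t\subseteq I_{t+1}$.

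\emph{The limit.} Let $\X=\bigcap_tP_t$. It contains every $I_t$, and the interiors of the $I_t$ exhaust $\intr\X$. The functions added at stage $t$ are negative on $I_t$, and their total increment on $\X$ is at most $2\gamma(1-\gamma/(2n))^t$. This gives (a) and (b), and (c) holds by construction. Finally, $\partial\X\subseteq Y_t$ for every $t$, so \eqref{eq:inv} gives (d).
\end{proof}

We can now prove the theorem. Choose a transversal $S$ uniformly at random, take $\theta$ from Lem.~\ref{lem:trig}(b), and put $h=\sum_j\theta_j\phi_j$. This function is continuous, convex and nonnegative, with $h(0)=0$. By Lem.~\ref{lem:basis}(d), $h=1$ on $\partial\X$, and so $h\le1$ on $\X$.

Call an interior point a \emph{vertex} if it lies on $n$ of the hyperplanes. Call it \emph{active} if all $n$ have colors in $S$. These colors are distinct, so each vertex is active with probability at most $q^{-n}$. At an interior point that is not an active vertex, fewer than $n$ hyperplanes have colors in $S$. Then $h$ is affine on a short segment through the point that lies in all of them. Hence $E(h)$ consists of active vertices.

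The vertices have no accumulation point in $\intr\X$. For each vertex $v$, choose a continuous function $\chi_v:\X\to[0,1]$ with $\chi_v(v)=1$. Let it be supported in a ball about $v$ whose radius is at most one third of the distance from $v$ to the other vertices and to $\partial\X$. These balls are disjoint, do not depend on $S$, and are locally finite in $\intr\X$. Define
\[
f=\max\Big\{h,\ 1-\sum_{v\text{ active}}\chi_v\Big\}.
\]
This function is continuous in the interior. It is also continuous at the boundary, because $h\le f\le1$. It equals $h$ on $\partial\X\cup E(h)$, so $f_c=h$ by Lem.~\ref{lem:hide}(a), and $f^*=0$. Each point lies in at most one of the balls, so $\Pr[f(x)\ne1]\le q^{-n}$. Apply Lem.~\ref{lem:hide}(b) with $F=1$, and let $\eps$ increase to $1$. \hfill$\square$

\subsection{Proof of Thm.~\ref{thm:upper}}

We first bound the size of the nets. Let $d\le p$ be the dimension of $\C$. If $d=0$, one function suffices. Otherwise we use $d$-dimensional volume and two classical facts. The body $\C$ contains a translate of a convex body $B=-B$ with $\vol B\ge2^{-d}\vol\C$ \citep{stein}, and $\vol(\C-\C)\le4^d\vol\C$ \citep{rs}.

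Take a maximal family of disjoint translates of $\frac18B$ with centers in $\C-\frac54\C$. They lie in a translate of $\frac{11}8(\C-\C)$, so there are at most $(11\cdot4\cdot2)^d\le88^p$ of them. By maximality, the translates of $\frac14B$ with the same centers cover $\C-\frac54\C$. Each of these lies in a set $u-\frac14\C$ with $u\in V$. These functions $u$ satisfy \eqref{eq:net}.

Initially $f_c\in\C$. By Lem.~\ref{lem:contact}, $f_c$ is always consistent, so it remains in $\C$. Let $\Delta$ be the diameter of $\C$ in the supremum norm, and let $g,h$ be consistent. Take $u$ and $k$ from \eqref{eq:net}. Then $u+\frac54h=g+\frac14k$ is convex, so $h(x_u)=f(x_u)\ge g(x_u)$. Since $u$ is uniformly within $\Delta/4$ of $g-h$,
\[
\max(g-h)\le u(x_u)+\Delta/4\le(g-h)(x_u)+\Delta/2\le\Delta/2.
\]
By symmetry, each round halves the diameter. The initial diameter is at most $1$, so $\Delta\le2\eps$ after Step~1.

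In Step~2, apply \eqref{eq:net} with $h=f_c$. It gives $u\in\N$ and $k\in\C$ with $u-g=-f_c+\frac14(k-f_c)$. By Lem.~\ref{lem:contact}, $f=f_c$ at $x_{u-g}$. Since $u-g$ is uniformly within $\Delta/4$ of $-f_c$, we conclude that $f(x_{u-g})\le f^*+\Delta/2\le f^*+\eps$. The algorithm uses $\lceil\log_2(1/\eps)\rceil$ nets in total. \hfill$\square$

\end{document}
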